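\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\lest}{\le_{\rm st}}
\newcommand{\lelr}{\le_{\rm lr}}
\newcommand{\lehr}{\le_{\rm hr}}
\newcommand{\ord}{\preceq}
\newcommand{\ordst}{\preceq_{\rm st}}
\newcommand{\tle}{\trianglelefteq}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\erl}{\operatorname{Erl}}
\newcommand{\Xmp}{X^{\rm mp}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{Stochastic bounds for multilayer loss systems\\ with log-convex service time densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jonckheere and Leskel\"a proved that maximum packing stochastically increases the occupancy process
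of a two-layer loss system with Poisson arrivals and a common exponential service time law, and they
asked for an extension to other laws. We prove the comparison for every common law with a log-convex
density, every arrival stream independent of the service times, and every tree-like hierarchy of
servers. Log-convexity is also necessary for this pathwise comparison. With only two servers, it is
forced by Poisson input and one initial customer of arbitrary age, and also by deterministic input
and an empty start. For Poisson input and a log-convex density with finite mean, we obtain upper and
lower bounds on the stationary occupancy and blocking probability that depend on the law only through
its mean.
\end{abstract}

\section{Introduction}

We consider loss systems whose servers form a hierarchy, with specialized servers at the bottom and
more flexible ones above them. Under overflow routing, a customer takes the lowest vacant server able
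to serve it, and is lost if there is none. Cellular networks with overlaid cells and call centers with
cross-trained agents are standard examples.

Such systems seldom have a tractable stationary distribution. They acquire one under the maximum
packing policy of Everitt and Macfadyen~\cite{EM}, which moves customers down whenever possible.
Jonckheere and Leskel\"a~\cite[Theorem~2]{JL}, following work with George~\cite{GJL}, showed that the
occupancy process under maximum packing stochastically dominates the one under overflow routing. Their
theorem assumes two layers, Poisson arrivals, and exponential service times with a common rate. The
resulting stationary bound is insensitive to the service time law, and they posed the extension of the
comparison to more general laws as an open problem~\cite[Section~6]{JL}.

Our aim is to determine the laws to which their theorem extends. The answer is the class of laws with a
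log-convex density. It contains all mixtures of exponential laws, and so the hyperexponential and Pareto
(Lomax) laws, and the gamma and Weibull laws with shape at most one. When all customer classes share such
a law, the comparison holds for any number of layers and any arrival stream independent of the service
times (Theorem~\ref{the:packing}). For every other law it fails in a system of two servers, for suitable
Poisson rates and a suitable age of one initial customer, and also for a suitable deterministic input to
an empty system (Theorem~\ref{the:necessity}). The converse concerns the order of processes. We do not
decide whether the stationary bounds under Poisson input hold for all laws.

Several earlier results are related. Hordijk and Ridder~\cite{HR87,HR88} derived insensitive stationary
bounds for an overflow model whose first layer serves one class, starting from laws with decreasing
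failure rate. Their upper bound differs from the packing bound, which improves it in the exponential
case~\cite{JL}. Van Dijk and van der Sluis~\cite{DS} used call packing to bound a loss probability in an
overflow model. Leskel\"a~\cite{L} computed the relations preserved by Markovian couplings in the
exponential two-layer model. Optimal server selection with exponential service was studied by
\"Ormeci~\cite{O} and Ross~\cite{R}, among others.

The proof in~\cite{JL} compares two Markov generators. With general service times a new obstacle appears:
after a repacking, the two systems may hold an old and a young customer in opposite positions, so that
neither dominates server by server. We resolve this with the pairwise interchange coupling for the
likelihood ratio order, known from stochastic scheduling (Shanthikumar and Yao~\cite{SY};
Righter~\cite{Ri}). The main point is that this coupling can be stopped at the next arrival in a way that
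leaves the residual service times independent and within a fixed class of laws. Repackings can then be
introduced one interarrival interval at a time.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:prelim} proves a monotonicity property of
overflow routing. Section~\ref{sec:pathwise} contains the comparison theorems and the converse.
Section~\ref{sec:steady} gives the stationary bounds, and Section~\ref{sec:conclusions} lists what
remains open.

\section{Model description}
\label{sec:model}

\subsection{Multilayer loss system with overflow routing}

The servers form a finite partially ordered set $S$ in which $\{u:u\ge s\}$ is a chain for every $s$.
Thus $S$ is a forest with its roots on top. Each customer class $k\in\{1,\dots,K\}$ has an entry server
$s_k$ and can use the servers on its \emph{route} $\Gamma_k=\{u:u\ge s_k\}$. Under \emph{overflow routing},
an arriving customer takes the lowest vacant server on its route and stays there until its service ends.
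It is rejected if the whole route is busy. We write $X(t)\subset S$ for the set of busy servers after all
events at time $t$.

The two-layer system of~\cite{JL} has $m_k$ servers dedicated to class $k$ and $n$ shared servers. We
obtain it by arranging each of these groups in a chain, placing the shared chain above all the others,
and letting $\Gamma_k$ consist of the $k$-th dedicated chain and the shared chain.

An \emph{arrival stream} is a finite or infinite sequence of times $0\le t_1\le t_2\le\cdots$ marked with
classes, with finitely many terms in each bounded interval. It may be random, but is independent of the
service times. At any instant, departures are handled first, and then arrivals in their listed order.

Unless stated otherwise, the service times are independent with a common law $G$ on $(0,\infty)$. Let
$\bar G(a)=G(a,\infty)$. When $\bar G(a)>0$, let $G_a$ be the law of the residual service time at age $a$.
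We call $G$ \emph{log-convex} if it has a density $g>0$ such that $\log g$ is convex on $(0,\infty)$. In
that case
\begin{equation}
\label{eq:tp}
g(x+a)\,g(y)\le g(x)\,g(y+a),\qquad 0<x<y,\quad a>0.
\end{equation}

An \emph{initial condition} specifies the class, server, and age of each customer initially present. The
residual service times of these customers are independent, with law $G_a$ at age $a$.

\subsection{Maximum packing and other policies}

A \emph{repacking policy} handles arrivals by overflow routing, and may at any time move a customer to a
lower vacant server on its route without interrupting its service. A \emph{routing policy} never moves
customers, but may reject an arrival or assign it to any vacant server on its route. Decisions may use the
arrival stream, the past of the system, and independent randomization, but not residual or future service
times. Hence, given the history, the residual service times are independent, with the laws $G_a$
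determined by the current ages.

\emph{Maximum packing} is the following repacking policy. When a server is freed and lies on the route of
a customer served above it, one such customer, chosen by any fixed rule, moves to it. The step is then
repeated for the newly freed server. We denote the set of busy servers by $\Xmp(t)$. With two layers, the
numbers of customers per class and layer evolve as under the policy of~\cite{JL}.

\begin{remark}
\label{rem:product}
Let $\Omega$ be the set of $y\in\mathbb Z_+^K$ such that a population with $y_k$ customers of class $k$
can be placed on distinct servers of their routes. By Hall's theorem,
\[
\Omega=\Big\{y:\ \sum_{k\in C}y_k\le\Big|\bigcup_{k\in C}\Gamma_k\Big|\ \text{ for all }
C\subset\{1,\dots,K\}\Big\}.
\]
Under maximum packing started empty, a class-$k$ arrival that finds the population $y$ is accepted if and
only if $y+e_k\in\Omega$, where $e_k$ is the $k$-th unit vector. The condition is clearly necessary.
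Conversely, suppose that the arrival is rejected, and let $U$ be the set of $s$ such that all $u\ge s$ are
busy. Then $\Gamma_k\subset U$. The policy leaves no customer with a vacant server below it on its route,
so every customer served in $U$ has its whole route in $U$. With the arrival there are $|U|+1$ customers
confined to $U$, and so $y+e_k\notin\Omega$.
\end{remark}

\section{Preliminary result}
\label{sec:prelim}

Let $D_s=\{u:u\le s\}$. For $x,y\subset S$, write
\[
x\ord y\quad\text{if}\quad |x\cap D_s|\le|y\cap D_s|\ \text{ for all } s\in S.
\]
Adding a customer, or moving one down to a vacant server, increases the state in this order. Summing over
the roots shows that $x\ord y$ implies $|x|\le|y|$.

We order right-continuous paths with left limits pointwise, and write $X\ordst Y$ if
$\E\phi(X)\le\E\phi(Y)$ for all bounded measurable increasing path functionals $\phi$. The usual stochastic
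order on the real line is denoted by $\lest$. We use two facts about closed partial orders on Polish
spaces~\cite{KKO}: stochastic order is equivalent to the existence of an almost surely ordered coupling
(Strassen's theorem), and it is preserved under weak convergence.

Throughout this section $G$ is log-convex. For laws $\sigma,\tau$ on $(0,\infty)$, write $\sigma\lelr\tau$
if $\tau(dr)=w(r)\sigma(dr)$ for some nondecreasing $w:(0,\infty)\to[0,\infty)$. This version of the
likelihood ratio order is transitive and implies $\sigma\lest\tau$. Define
\[
\cM=\{\sigma: G\lelr\sigma\}.
\]
A vacant server is represented by the point mass $\delta_0$, and we declare $\delta_0\lelr\sigma$ for all
$\sigma\in\cM\cup\{\delta_0\}$.

A \emph{profile} is a vector $\nu=(\nu_s)_{s\in S}$ with entries in $\cM\cup\{\delta_0\}$. Let $X^\nu$ be
the overflow process started with independent residual service times of laws $\nu_s$. The classes of the
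initial customers do not affect this process. We write $\nu\tle\nu'$ if $\nu'$ is obtained from $\nu$ by
finitely many steps of two kinds:
\begin{itemize}
\item a \emph{raise} replaces one entry by a $\lelr$-larger one;
\item an \emph{exchange} swaps the entries at two servers $u<v$ such that $\nu_u\lelr\nu_v$.
\end{itemize}

\begin{theorem}
\label{the:comparison}
Let $G$ be log-convex, and let the arrival stream be finite and deterministic. If $\nu\tle\nu'$, then
$X^\nu\ordst X^{\nu'}$.
\end{theorem}

The proof uses three lemmas. Every $\sigma\in\cM$ has unbounded support, so for $d\ge0$ we may define
$\vartheta_d\sigma$ as the law of $R-d$ given $R>d$, where $R$ has law $\sigma$. We set
$\vartheta_d\delta_0=\delta_0$.

\begin{lemma}
\label{lem:aging}
The map $\vartheta_d$ sends $\cM$ into itself and preserves $\lelr$. In particular,
$G\lelr G_a\lelr G_{a'}$ for $0\le a\le a'$.
\end{lemma}

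\begin{proof}
If $\tau=w\sigma$, then $\vartheta_d\tau$ is proportional to $w(d+r)\,\vartheta_d\sigma(dr)$, so the order
is preserved. By~\eqref{eq:tp}, $G\lelr\vartheta_dG$. Hence
$G\lelr\vartheta_dG\lelr\vartheta_d\sigma$ for $\sigma\in\cM$. For the last claim, apply $\vartheta_a$ to
$G\lelr G_{a'-a}$.
\end{proof}

Let $\cA_k\nu$ be the profile after a class-$k$ arrival. It is obtained by replacing the lowest entry
$\delta_0$ on $\Gamma_k$, if there is one, by $G$.

\begin{lemma}
\label{lem:arrival}
If $\nu\tle\nu'$, then $\cA_k\nu\tle\cA_k\nu'$.
\end{lemma}

\begin{proof}
We may assume that $\nu'$ is obtained from $\nu$ in one step. If the arrival takes the same server in both
profiles, or is rejected in both, then the same step leads from $\cA_k\nu$ to $\cA_k\nu'$. Assume from now
on that neither happens. Then the two profiles have different sets of vacant servers.

If the step is a raise at $s$, then $\nu_s=\delta_0$, $\nu'_s\in\cM$, and the arrival takes $s$ in $\nu$.
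Since $G\lelr\nu'_s$, we have $\cA_k\nu\tle\nu'\tle\cA_k\nu'$.

If the step is an exchange at $u<v$, then $(\nu_u,\nu_v)=(\delta_0,\tau)$ and
$(\nu'_u,\nu'_v)=(\tau,\delta_0)$ for some $\tau\in\cM$. The other vacant servers are the same in both
profiles, so there are two cases.

Suppose that the arrival takes $u$ in $\nu$. Then $v\in\Gamma_k$, and in $\nu'$ the arrival takes a server
$p$ with $u<p\le v$. The entries of $\cA_k\nu$ at $(u,v)$ are $(G,\tau)$, and an exchange turns them into
$(\tau,G)$. If $p=v$, the result is $\cA_k\nu'$. Otherwise we reach $\cA_k\nu'$ by exchanging the entries
$(\delta_0,G)$ at $(p,v)$.

In the remaining case the arrival takes $v$ in $\nu'$ but does not take $u$ in $\nu$. Then in $\nu$ it
either takes a server $p>v$ or is rejected. Starting from $\cA_k\nu$, exchange the entries at $u$ and $v$,
which leaves $v$ vacant. Next, exchange the entries at $v$ and $p$ or, if the arrival was rejected, raise
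the entry at $v$ to $G$. The result is $\cA_k\nu'$.
\end{proof}

The next lemma covers the time between arrivals.

\begin{lemma}
\label{lem:time}
Let $\nu'$ be obtained from $\nu$ in one step, and let $d\ge0$. There are random vectors $R$ and $R'$ with
laws $\bigotimes_s\nu_s$ and $\bigotimes_s\nu'_s$, and a $\sigma$-field $\cH$, such that almost surely:
\begin{enumerate}[(i)]
\item $\{s:R_s>t\}\ord\{s:R'_s>t\}$ for all $t\ge0$, and both sets are $\cH$-measurable for $t\le d$;
\item given $\cH$, the vectors $((R_s-d)^+)_s$ and $((R'_s-d)^+)_s$ have laws $\bigotimes_s\eta_s$ and
$\bigotimes_s\eta'_s$, where $\eta$ and $\eta'$ are profiles with $\eta\tle\eta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[r]=r$ for $r\le d$, and $[r]=\infty$ for $r>d$. At each server $s$ not involved in the step, take
$R_s=R'_s$ independently of everything else, and include $[R_s]$ among the generators of $\cH$. Then
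$\eta_s=\eta'_s\in\{\delta_0,\vartheta_d\nu_s\}$. It remains to treat the servers involved in the step.

\emph{A raise at $s$.} Take $U\le U'$ with laws $\nu_s,\nu'_s$. Independently, take
$\tilde U\le\tilde U'$ with laws $\vartheta_d\nu_s,\vartheta_d\nu'_s$, which is possible by
Lemma~\ref{lem:aging}. Put $R_s=U$ if $U\le d$, and $R_s=d+\tilde U$ otherwise. Define $R'_s$ in the same
way from $U'$ and $\tilde U'$. These variables have the required laws, and $R_s\le R'_s$. Include $U$ and
$U'$ in $\cH$. Then $(\eta_s,\eta'_s)$ equals $(\delta_0,\delta_0)$, $(\delta_0,\vartheta_d\nu'_s)$, or
$(\vartheta_d\nu_s,\vartheta_d\nu'_s)$, and each of these pairs is $\lelr$-ordered.

\emph{An exchange at $u<v$ with $\nu_u=\delta_0$.} Take $R_u=R'_v=0$ and $R_v=R'_u$, and include $[R_v]$
in $\cH$. Both claims are immediate.

\emph{An exchange at $u<v$ with $\nu_u=\sigma\in\cM$ and $\nu_v=\tau=w\sigma$.} For $r<r'$ put
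\[
w_1(r,r')=w_2(r,r')=w(r),\qquad w_3(r,r')=w(r')-w(r).
\]
Let $(A,B,\kappa)$ have the law
\[
\pr(A\in dr,\,B\in dr',\,\kappa=i)=1(r<r')\,w_i(r,r')\,\sigma(dr)\sigma(dr').
\]
This is a probability law, because $\sigma$ has no atoms and $\sum_iw_i(r,r')=w(r)+w(r')$. Define
\[
\begin{array}{c|ccc}
 & \kappa=1 & \kappa=2 & \kappa=3\\ \hline
(R_u,R_v) & (B,A) & (A,B) & (A,B)\\
(R'_u,R'_v) & (B,A) & (A,B) & (B,A)
\end{array}
\]
Adding the weights on each side of the diagonal shows that the two rows have laws $\sigma\otimes\tau$ and
$\tau\otimes\sigma$. The busy sets differ only when $\kappa=3$ and $A\le t<B$. The first set then contains
$v$ where the second contains $u$, so they are ordered.

Include $[A]$, $[B]$, and $\kappa\,1(A\le d)$ in $\cH$. This completes the proof of~(i). For~(ii) we
distinguish three events.
\begin{itemize}
\item On $\{B\le d\}$, both servers are vacant in both profiles.
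\item On $\{A>d\}$, all that $\cH$ reveals about either pair is that both of its coordinates exceed $d$.
The conditional laws are $\vartheta_d\sigma\otimes\vartheta_d\tau$ and
$\vartheta_d\tau\otimes\vartheta_d\sigma$. By Lemma~\ref{lem:aging} they differ by an exchange.
\item On $\{A\le d<B\}$, each pair has one surviving customer, whose position is $\cH$-measurable. Its
residual time $B-d$ has a conditional law proportional to
\[
w_\kappa(A,d+r)\,\vartheta_d\sigma(dr).
\]
The weight is nonnegative and nondecreasing in $r$, and $\vartheta_d\sigma\in\cM$, so this law belongs to
$\cM$. Thus $\eta=\eta'$ if $\kappa\ne3$, and $\eta'$ is obtained from $\eta$ by an exchange if
$\kappa=3$.\qedhere
\end{itemize}
\end{proof}

The law in the last case need not be of the form $G_a$. This is why profiles take values in $\cM$ instead
of recording ages.

\begin{proof}[Proof of Theorem~\ref{the:comparison}]
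We use induction on the number $N$ of arrivals, for all streams and all pairs $\nu\tle\nu'$ at once. For
each $N$, transitivity of $\ordst$ allows us to assume that $\nu'$ is obtained from $\nu$ in one step. The
case $N=0$ is Lemma~\ref{lem:time}(i).

Let $N\ge1$, and let the first arrival have time $d$ and class $k$. Construct the initial residual times by
Lemma~\ref{lem:time}, and condition on $\cH$. The two paths on $[0,d)$ are then fixed and ordered. From
time $d$ on, they are distributed as overflow processes with the remaining $N-1$ arrivals and the initial
profiles $\cA_k\eta$ and $\cA_k\eta'$. These are stochastically ordered, by Lemma~\ref{lem:arrival} and the
induction hypothesis. Hence $\E(\phi(X^\nu)\mid\cH)\le\E(\phi(X^{\nu'})\mid\cH)$ for every bounded
measurable increasing $\phi$, and the claim follows by taking expectations.
\end{proof}

\section{Pathwise stochastic comparison}
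\label{sec:pathwise}

We first compare overflow routing with repacking (Section~\ref{sec:packing}) and show that the assumption
on $G$ cannot be weakened (Section~\ref{sec:necessity}). We then treat other routing policies
(Section~\ref{sec:routing}) and class-dependent laws (Section~\ref{sec:classes}).

One initial condition \emph{precedes} another if there is an injection from the customers of the first to
those of the second, such that the image of each customer is at least as old and sits on the same or a
lower server. If all ages are equal, this is equivalent to $x\ord y$ for the busy sets. The equivalence
follows from Hall's theorem, because any two of the sets $D_s$ are nested or disjoint.

\subsection{Maximum packing}
\label{sec:packing}

Our main result is the following.

\begin{theorem}
\label{the:packing}
Assume that all classes have the same log-convex service time law. Let $X$ be the overflow process and $Y$
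the process under any repacking policy, both fed by the same arrival stream. If the initial condition of
$X$ precedes that of $Y$, then $X\ordst Y$. In particular, this holds for $Y=\Xmp$.
\end{theorem}

\begin{remark}
Theorem~\ref{the:packing} contains~\cite[Theorem~2]{JL}. The preorder used there compares the number of
busy servers in each dedicated group and the total number of busy servers. These inequalities follow from
$x\ord y$. Conversely, they imply $x\ord y$ when the busy servers are the lowest ones in each group, which
can be arranged initially by relabeling. For exponential $G$, all initial ages may be taken to be zero.
\end{remark}

Some assumption on $G$ is needed even to compare long-run losses. The next example adds one arrival
to~\cite[Example~1]{JL}.

\begin{example}
\label{exa:two}
Let $S=\{u,v\}$ with $u<v$, and let $\Gamma_1=\{u,v\}$ and $\Gamma_2=\{v\}$. This is the two-layer system
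with $m=(1,0)$ and $n=1$. Start empty, and let all service times equal $3$. Class~1 arrives at times
$0,2,4$ and class~2 at times $3,5$, and the pattern repeats with period $8$. In each period, overflow
routing loses only the arrival at time $3$, whereas maximum packing loses those at times $4$ and $5$.
\end{example}

\begin{lemma}
\label{lem:injection}
Let $G$ be log-convex. If one initial condition precedes another, then their profiles satisfy
$\nu\tle\nu'$.
\end{lemma}

\begin{proof}
Regard the injection as a map $\iota$ between the sets of busy servers, so that $\iota(s)\le s$. By
Lemma~\ref{lem:aging}, $\nu_s\lelr\nu'_{\iota(s)}$. Go through the busy servers of $\nu$, treating lower
servers before higher ones, and move the entry at $s$ to $\iota(s)$ whenever $\iota(s)\ne s$. At that
moment $\iota(s)$ is vacant: by injectivity, its original entry, if any, has been moved away, and no other
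entry has been moved there. Each move is therefore an exchange. Raises then lead to $\nu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:packing}]
By conditioning, we may assume that the arrival stream is deterministic. Fix $T>0$, let $N$ be the number
of arrivals in $[0,T]$, and let $\phi$ be a bounded measurable increasing functional of the path on
$[0,T]$.

For $0\le j\le N$, let $Y^j$ have the same initial condition and service times as $Y$. It copies the moves
of $Y$ until arrival $j$ has been handled, and makes no moves afterwards. The process $Y^0$ makes no moves
at all, so Lemma~\ref{lem:injection} and Theorem~\ref{the:comparison} give $\E\phi(X)\le\E\phi(Y^0)$.

Let $j<N$. Until arrival $j+1$ is handled, $Y^j$ and $Y^{j+1}$ contain the same customers, and each
customer sits in $Y^{j+1}$ on the same server as in $Y^j$ or on a lower one. Condition on the history of
$Y$ just before that arrival is handled. The two paths on $[0,t_{j+1})$ are then fixed and ordered. Both
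continue as overflow processes fed by arrivals $j+1,\dots,N$, and the initial condition of the first
continuation precedes that of the second. Lemma~\ref{lem:injection} and Theorem~\ref{the:comparison} yield
$\E\phi(Y^j)\le\E\phi(Y^{j+1})$.

Finally, $Y^N\ord Y$ on $[0,T]$, because the two processes differ only by downward moves made after the
last arrival. Thus $X(\cdot\wedge T)\ordst Y(\cdot\wedge T)$. As $T\to\infty$, the stopped processes
converge to $X$ and $Y$ in the Skorohod topology, so $X\ordst Y$.
\end{proof}

\subsection{Necessity of log-convexity}
\label{sec:necessity}

\begin{theorem}
\label{the:necessity}
Let $G$ be any law on $(0,\infty)$, and consider the servers and routes of Example~\ref{exa:two}. The
following are equivalent:
\begin{enumerate}[(i)]
\item $G$ is log-convex.
\item $X\ordst\Xmp$ for independent Poisson arrivals of all rates $\lambda_1,\lambda_2>0$ and for all $a>0$
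with $\bar G(a)>0$, when each system starts with a single class-1 customer of age $a$, placed at $v$ in
$X$ and at $u$ in $\Xmp$.
\item $X\ordst\Xmp$ for every deterministic stream of four arrivals, when both systems start empty.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{the:packing}, (i) implies (ii) and (iii). For the converses, it suffices to find a
nonincreasing density $g$ satisfying~\eqref{eq:tp}. Indeed, taking $y=x+a$ gives
$g(x+a)^2\le g(x)g(x+2a)$. Hence $g(z)>0$ implies $g(3z/2)>0$, and $g$ is positive everywhere. Moreover,
$\log g$ is monotone and midpoint convex, and therefore convex. Below, $\xi_1,\xi_2,\dots$ are independent
with law $G$.

\medskip
\emph{(ii) implies (i).} Fix $a>0$ with $\bar G(a)>0$.

\emph{Step 1: a coupling of renewal processes.}
Let $\Phi$ and $\Phi_a$ be the point sets of two independent renewal processes with increment law $G$,
whose first points have laws $G$ and $G_a$. Put $\Psi=\Phi\cup\Phi_a$. For a path $f$, let $V_s(f)$ be the
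closure in $(0,\infty)$ of the set of times at which server $s$ is vacant. We give the closed subsets of
$(0,\infty)$ the Fell topology. This space is compact and metrizable, union is continuous, and inclusion is
a closed relation~\cite{M}.

Take $\lambda_1=L$ and $\lambda_2=L^2$. As $L\to\infty$, we have the convergence in law
\begin{equation}
\label{eq:limit}
(V_u(X),V_v(X))\to(\Phi,\Phi_a),\qquad (V_u(\Xmp),V_v(\Xmp))\to(\Phi_a,\Phi).
\end{equation}
To see this, attach a sequence of service times to each server, to be used in order, and fix $T>0$. In $X$,
the number of services begun at a server during $[0,T]$ is bounded by a renewal count that does not depend
on $L$ and has finite mean. Each vacancy has positive length almost surely, and is stochastically bounded
by an exponential time of rate $L$ or $L^2$. Hence the initial vacancy disappears in the limit, and the
later vacancies shrink to the renewal points. The same argument applies to $\Xmp$ as long as no class-1
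customer enters $v$. Each admission to $v$ is of class~1 with conditional probability at most $1/(L+1)$, so
the probability of such an admission in $[0,T]$ tends to zero. This proves~\eqref{eq:limit}.

In an ordered coupling of $X$ and $\Xmp$,
\[
V_u(\Xmp)\subset V_u(X),\qquad V_u(\Xmp)\cup V_v(\Xmp)\subset V_u(X)\cup V_v(X).
\]
A subsequential limit gives a coupling of $(\Phi,\Phi_a)$ with a copy $(\Phi',\Phi'_a)$ such that
$\Phi'_a\subset\Phi$ and $\Psi'\subset\Psi$, where $\Psi'=\Phi'\cup\Phi'_a$. The sets $\Psi$ and $\Psi'$
have the same law and finitely many points in bounded intervals. Therefore
\begin{equation}
\label{eq:inclusion}
\Phi'_a\subset\Phi\quad\text{and}\quad\Psi'=\Psi\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: existence of a density.}
Let $0\le s\le t$. If $\Psi$ avoids $(0,s]$ and $\Phi$ avoids $(0,t]$, then by~\eqref{eq:inclusion},
$\Psi'$ avoids $(0,s]$ and $\Phi'_a$ avoids $(0,t]$. Comparing probabilities gives
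$\bar G(s+a)\bar G(t)\le\bar G(s)\bar G(t+a)$. In particular,
\[
\bar G(s+a)^2\le\bar G(s)\,\bar G(s+2a).
\]
This holds for all $s\ge0$ and $a>0$, since it is trivial when $\bar G(a)=0$. The case $s=0$ shows that
$\bar G$ is positive everywhere. Thus $\log\bar G$ is convex, and so is $\bar G$. Since $\bar G(0+)=1$, the
law $G$ has a nonincreasing right-continuous density $g$, which is positive because $\bar G$ is.

\emph{Step 3: the likelihood ratio.}
The density of $G_a$ with respect to $G$ is the right-continuous function
$\ell(r)=g(r+a)/(\bar G(a)g(r))$. We must show that it is nondecreasing. If it is not, there are intervals
$I=(x,x+h]$ and $J=(y,y+h]$ with $0<x<x+h\le y$, and a number $\varepsilon>0$, such that
\[
\ell(r')-\ell(r)\le-\varepsilon\qquad\text{for all } r\in I,\ r'\in J.
\]
Let $C_N$ be the family of sets that have exactly one point in $(0,y]$, this point lying in $I$, and at
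least $N$ points in $J$. By~\eqref{eq:inclusion},
\begin{equation}
\label{eq:first}
\pr(\Psi\in C_N,\ \min\Psi\in\Phi_a)\le\pr(\Psi\in C_N,\ \min\Psi\in\Phi).
\end{equation}

Let $q_N(r)$ be the probability that a renewal sequence with first point $r$ and increment law $G$ belongs
to $C_N$. Let $q_N(r,r')$ be the same probability for the union of two independent such sequences with
first points $r$ and $r'$. Put $Q_N=\int_Iq_N(r)\,G(dr)$. For $r\in I$ and $N\ge1$, we have
$q_N(r,r')=q_N(r)$ if $r'>y+h$. If $r'\in J$, then $q_N(r,r')\ge q_{N-1}(r)$, because $r'$ is almost surely
not a point of the first sequence. Using~\eqref{eq:first} and $\int\ell\,dG=1$, we get
\[
0\le\int_I\int_{(y,\infty)}\big(\ell(r')-\ell(r)\big)\,q_N(r,r')\,G(dr')\,G(dr)
\le Q_N-\varepsilon\,G(J)\,Q_{N-1}.
\]
Hence $Q_N\ge(\varepsilon G(J))^NQ_0$, where $G(J)>0$ and $Q_0=\int_I\bar G(y-r)\,G(dr)>0$. On the other
hand, for every $\gamma>0$,
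\[
Q_N\le\pr(\xi_1+\dots+\xi_{N-1}\le h)\le e^{\gamma h}\big(\E e^{-\gamma\xi_1}\big)^{N-1}.
\]
Choosing $\gamma$ with $\E e^{-\gamma\xi_1}<\varepsilon G(J)$ and letting $N\to\infty$ gives a
contradiction. This proves~\eqref{eq:tp}.

\medskip
\emph{(iii) implies (i).} Let $a>0$ satisfy $\bar G(a)>0$ and $G\{a\}=0$. Choose $c>0$ such that $t=c+a$
satisfies $G(c,t)>0$ and $G\{t\}=0$. Customers 1 and 2 are of class~1 and arrive at times $0$ and $c$.
Customers 3 and 4 are of classes 2 and 1, and arrive in this order at time $t$. Let customer $i$ have
service time $\xi_i$, and put
\[
\Lambda=\{c<\xi_1<t,\ \xi_2>a\},
\]
an event of positive probability. On $\Lambda$ we swap $\xi_3$ and $\xi_4$ in the packing system, which
does not change its law.

On $\Lambda$, the servers $(u,v)$ hold customers $(4,2)$ in $X(t)$ and customers $(2,3)$ in $\Xmp(t)$.
Outside $\Lambda$, the two systems almost surely admit the same customers, and if $|X(t-)|=1$ they coincide
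from time $t$ on. Thus $|X|=|\Xmp|$ in this construction. In particular, these two processes have the same
mean at all times, so they are also equal in any ordered coupling. It follows from~(iii) that
\[
\pr(|X|\in C,\ u\in X(t+y))\le\pr(|\Xmp|\in C,\ u\in\Xmp(t+y))
\]
for every measurable set $C$ of paths and every $y>0$.

Let $I=(x,x+h]$ and $J=(y,y+h]$, where $0\le x<x+h\le y$. Let $C$ consist of the paths that equal $1$ just
before $t$ and have a downward jump in each of $t+I$ and $t+J$. In the construction above, the
contributions from outside $\Lambda$ cancel, leaving $G_a(I)G(J)\le G(I)G_a(J)$. With $p_h(x)=G(x,x+h]$
this reads
\begin{equation}
\label{eq:intervals}
p_h(x+a)\,p_h(y)\le p_h(x)\,p_h(y+a).
\end{equation}
The inequality is trivial when $\bar G(a)=0$, and it extends to atoms $a$ by right-continuity of $p_h$.

Taking $a=h$, $x=ih$, and $y=(i+1)h$ shows that the numbers $c_i=p_h(ih)$ satisfy
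$c_{i+1}^2\le c_ic_{i+2}$. If $c_{i+1}>c_i$ for some $i$, the sequence would increase from there on,
although its sum is one. So it is nonincreasing, and the distribution function of $G$ is concave on every
grid $h\mathbb Z_+$. By right-continuity it is concave on $[0,\infty)$, so $G$ has a nonincreasing
right-continuous density $g$. Dividing~\eqref{eq:intervals} by $h^2$ and letting $h\downarrow0$
gives~\eqref{eq:tp}.
\end{proof}

\subsection{Different routing policies}
\label{sec:routing}

The next theorem says that overflow routing is stochastically optimal when customers cannot be moved.
Reserving a shared server for one class is a routing policy. For systems started empty, the theorem
therefore extends the comparison of server configurations in~\cite[Theorem~3]{JL}.

\begin{theorem}
\label{the:routing}
Assume that all classes have the same log-convex service time law. Let $Z$ be the process under any routing
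policy and $X$ the overflow process, both fed by the same arrival stream. If the initial condition of $Z$
precedes that of $X$, then $Z\ordst X$.
\end{theorem}

\begin{proof}
Fix the arrival stream, $T$, $N$, and $\phi$ as in the proof of Theorem~\ref{the:packing}. Let $Z^j$ follow
$Z$ for the first $j$ arrivals and use overflow routing afterwards. Then $Z^N=Z$ on $[0,T]$. Also,
$\E\phi(Z^0)\le\E\phi(X)$ by Lemma~\ref{lem:injection} and Theorem~\ref{the:comparison}.

For $j<N$, the processes $Z^{j+1}$ and $Z^j$ agree until arrival $j+1$. Condition on the history, including
the decision of $Z$ about that arrival. If the two decisions differ, then $Z^j$ accepts the customer, while
$Z^{j+1}$ rejects it or places it higher. The resulting profile of $Z^j$ is thus obtained from that of
$Z^{j+1}$ by a raise or an exchange. Theorem~\ref{the:comparison} gives $\E\phi(Z^{j+1})\le\E\phi(Z^j)$.
Combining these inequalities and letting $T\to\infty$ proves the claim.
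\end{proof}

\subsection{Monotonicity with respect to service time laws}
\label{sec:classes}

Suppose now that class $k$ has its own service time law $G^k$, which need not be log-convex. The hazard
rate order $F\lehr F'$ means that $\bar F(t)\bar F'(s)\le\bar F(s)\bar F'(t)$ for $0\le s\le t$. It implies
$F_a\lest F'_a$ whenever both are defined. The following counterpart of~\cite[Theorem~4]{JL} uses the
familiar idea that, under a decreasing failure rate, older customers stay longer (compare~\cite{HR87}).

\begin{theorem}
\label{the:classes}
Let $G^-$ and $G^+$ be log-convex, with $G^-\lehr G^k\lehr G^+$ for all $k$. Let $X$ be the overflow process
with the laws $G^k$, and let $X^\pm$ be the overflow processes in which all classes have law $G^\pm$. If
all three start empty and have the same arrival stream, then $X^-\ordst X\ordst X^+$.
\end{theorem}

\begin{proof}
Condition on the arrival stream. We couple $X$ and $X^+$ so that every server busy in $X$ is busy in $X^+$
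with a customer who is at least as old.

An arrival preserves this property. If it takes server $s$ in $X$, then all lower servers on its route are
busy in both systems. So in $X^+$ it takes $s$ as well, unless $s$ is already busy.

Between arrivals, consider a server holding a class-$k$ customer of age $a$ in $X$ and a customer of age
$a'\ge a$ in $X^+$. Lemma~\ref{lem:aging} gives $G^k_a\lest G^+_a\lest G^+_{a'}$. Sample ordered residual
times, independently for different servers, and use them until the next arrival. Then discard the unexpired
times and sample again from the current ages. This preserves both the property and the law of each process.

The coupling of $X^-$ and $X$ is the same, using $G^-_a\lest G^-_{a'}\lest G^k_{a'}$.
\end{proof}

\section{Bounds on the steady-state performance}
\label{sec:steady}

Let the classes arrive according to independent Poisson processes with rates $\lambda_k>0$, and assume that
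all service times have finite means. Each system below is empty whenever the infinite-server queue with the
same input is empty. It is therefore regenerative, and its cycles have finite mean and contain an
independent exponential idle period. Hence $X(t)$ converges in law as $t\to\infty$ to a limit $\bar X$, and
the same holds for the reference systems. Let $b$ be the stationary overall blocking probability under
overflow routing.

For $\beta>0$, let $M(\beta)$ be distributed as $y_1+\dots+y_K$ under the law
\[
\pi_\beta(y)\ \propto\ \prod_{k=1}^K\frac{(\lambda_k\beta)^{y_k}}{y_k!},\qquad y\in\Omega.
\]
Let $\erl(j,\rho)$ denote a Poisson variable of mean $\rho$ conditioned to be at most $j$. For
$m'\in\Omega$, put $W(m',\beta)=\sum_k\erl(m'_k,\lambda_k\beta)$, with independent terms.

\begin{theorem}
\label{the:steady}
Assume Poisson arrivals, and let $G^-\lehr G^k\lehr G^+$ for all $k$, where $G^\pm$ are log-convex with
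finite means $\beta^\pm$. Then for every $m'\in\Omega$,
\begin{equation}
\label{eq:steady}
W(m',\beta^-)\lest|\bar X|\lest M(\beta^+).
\end{equation}
If all classes have the same log-convex law with finite mean $\beta$, then~\eqref{eq:steady} holds with
$\beta^\pm=\beta$, and
\begin{equation}
\label{eq:blocking}
1-\frac{\E M(\beta)}{\beta\sum_k\lambda_k}\ \le\ b\ \le\
1-\max_{m'\in\Omega}\frac{\E W(m',\beta)}{\beta\sum_k\lambda_k}.
\end{equation}
\end{theorem}

\begin{proof}
Start all systems empty. Let $Y$ be the maximum packing process with law $G^+$. Since $m'\in\Omega$, we can
reserve for the classes disjoint sets of $m'_k$ servers on their routes. Let $Z$ be the process with law
$G^-$ in which a customer is accepted exactly when a server reserved for its class is vacant, and takes
such a server. Theorems~\ref{the:packing}, \ref{the:routing}, and~\ref{the:classes} give
\[
Z\ordst X^-\ordst X\ordst X^+\ordst Y,
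\]
so that $|Z(t)|\lest|X(t)|\lest|Y(t)|$ for all $t$.

We now use the insensitivity theorem for loss networks~\cite{K,Z}. It states that if Poisson arrivals are
accepted exactly when the resulting population satisfies given linear capacity constraints, then for any
service time laws with finite means, the stationary population is a vector of independent Poisson variables
conditioned on those constraints. The means of these variables are the offered loads. By
Remark~\ref{rem:product}, $|Y(t)|$ thus converges in law to $M(\beta^+)$. Likewise, $|Z(t)|$ converges in
law to $W(m',\beta^-)$. Letting $t\to\infty$ proves~\eqref{eq:steady}.

For a common law, Little's formula gives $\E|\bar X|=(1-b)\beta\sum_k\lambda_k$, and~\eqref{eq:blocking}
follows by taking expectations in~\eqref{eq:steady}.
\end{proof}

For two layers and a common log-convex law, these are exactly the bounds proved for exponential service
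in~\cite[Theorem~8]{JL}. They need no correction for the variability of the service times, whose variance
may be infinite.

\section{Conclusions}
\label{sec:conclusions}

Among service time laws shared by all classes, those with a log-convex density are exactly the ones for
which maximum packing always dominates overflow routing as a process. For these laws the comparison holds
in every hierarchy of servers and for every arrival stream independent of the service times. With Poisson
input and a finite mean, it yields insensitive stationary bounds.

Two questions remain open. First, Theorem~\ref{the:necessity} does not exclude that the stationary
inequalities~\eqref{eq:blocking} hold under Poisson input for other laws, such as deterministic or
lognormal ones. Example~\ref{exa:two} shows that a proof of the lower bound on $b$ for all laws would have
to use the arrival process. Second, Lemma~\ref{lem:arrival} relies on the fact that a route through a
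server contains all servers above it. We do not know whether the comparison of total occupancies extends to
log-convex service when the routes are arbitrary sets of servers.

\end{document}
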